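\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\intercal}}
\newcommand{\E}{{\sf E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bF}{{\mathbf F}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\be}{{\boldsymbol\varepsilon}}
\newcommand{\bS}{{\boldsymbol\Sigma}}
\newcommand{\bO}{{\boldsymbol\Omega}}

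\begin{document}

\title{A Short Proof of the Convergence Rates\\ for Dimension-Reduced MARS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimension-reduced MARS (drMARS) estimates a multiple-index regression function by two adaptive spline fits, one for the directions and one for the link. Its convergence rates were given by Liu, Li and Xia (2023). We prove these rates under the same conditions, for every rule of selecting the basis functions, with Markov's inequality as the only probabilistic tool. The starting point is that the eigenvalue condition on the candidate splines bounds their number. One deterministic inequality then controls both fits. It follows in particular that the original conditions exclude spline spaces of growing dimension. When such a space is prescribed in advance, a separate argument gives the same rate for the link estimate, with directions estimated from the same sample.
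\end{abstract}

\section{Introduction}\label{sec1}

A regression function of many covariates is hard to estimate unless it has some low-dimensional structure. The multivariate adaptive regression spline \citep[MARS,][]{F91} looks for a short expansion in products of hinge functions. Sufficient dimension reduction \citep[SDR,][]{L91} looks for a few linear combinations of the covariates which carry the information on the response. For the conditional mean, these combinations can be read from the outer product of gradients \citep{XTLZ02}.

\cite{LLX23} join the two ideas in a method called drMARS. They differentiate a first MARS fit to estimate the SDR directions, and run MARS again on the projected covariates. Their main result, Theorem 3, is a pointwise rate for the second fit. It builds on their Theorems 1 and 2, which concern the gradient and the directions. Their proof, the only one known to us, uses the matrix Bernstein inequality \citep{T12}, the Davis--Kahan theorem, a conditional variance calculation for each fit, and an expansion of the second fit around the true directions. Two points in that route need further justification. The variance calculations hold the selected basis fixed, although it depends on the errors. The expansion also discards a term in which the errors are multiplied by functions of directions estimated from those same errors.

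This paper proves all three theorems by a more direct route. We first show that uniformly Lipschitz functions whose second moment matrix has eigenvalues bounded away from zero are bounded in number. Nothing is then lost by comparing a selected model with the full candidate design. Deleting columns from a design cannot lower its smallest singular value or lengthen its vector of inner products with the errors, and this settles both stages. No exponential inequality, variance formula for a selected model or expansion of an inverse matrix is needed, and the two points above do not arise. The bound on the number of candidates is a consequence of the original conditions, not an added assumption. It does show that they are more restrictive than they appear, so we add a result for prescribed spaces of growing dimension.

Several ingredients come from earlier work. The comparison with the full design is an elementary case of the deterministic uniform-in-submodel inequalities of \cite{KBBGZ18}, and is related to the Scheff\'e bound in \cite{BBBZZ13}. Its eigenvalue half is also used by \cite{LLX23}. Bounding a Gram matrix through second moments is standard in series estimation \citep{N97}. The poor conditioning of hinge bases is well known \citep[e.g.,][]{dB78,ZZZZ23}, and our counting lemma adapts the classical finite-rank argument for eigenvalues of smooth kernels \citep[e.g.,][]{R83}. Our contribution is to observe that these facts suffice for the drMARS theory. On related problems, \cite{KFG24} obtain nonparametric rates for a lasso version of MARS, while \cite{MRS12} and \cite{FRS23} study kernel regression on estimated covariates.

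Sections \ref{sec2} and \ref{sec3} state the three theorems, numbered as in \cite{LLX23}. Section \ref{sec4} treats growing spaces and Section \ref{sec5} concludes. Appendix A contains the whole proof of the three theorems, and Appendix B serves Section \ref{sec4} only. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a matrix $\bW$, let $s(\bW)=\min_{|v|=1}|\bW v|$ and let $\bW^+$ be the Moore--Penrose inverse, which equals $(\bW\T\bW)^{-1}\bW\T$ when $s(\bW)>0$. Positive constants $c$ and $C$ do not depend on the sample size $n$, and $C$ may vary between occurrences. The notation $Z_n=O_P(a_n)$ means $\lim_{K\to\infty}\limsup_n{\sf P}(|Z_n|>Ka_n)=0$, and ``w.p.a.1'' stands for ``with probability approaching one''.

\section{Convergence of the estimated SDR space}\label{sec2}

Fix dimensions $d<p$. The response $Y$ and the covariate vector $X\in\R^p$ follow the model
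\[
G(x)=\E(Y\mid X=x)=G_0(\bB\T x),
\]
where $\bB$ is a $p\times d$ matrix with orthonormal columns. The gradient is $G'(x)=\bB G_0'(\bB\T x)$, so the range of $\bS_G=\E[G'(X)G'(X)\T]$ lies in that of $\bB$. Given observations $(Y_i,X_i)$, $i=1,\ldots,n$, put $\varepsilon_i=Y_i-G(X_i)$. The vectors with entries $Y_i$, $G(X_i)$ and $\varepsilon_i$ are denoted by $\bY$, $\bG$ and $\be$.

Each coordinate $x_k$ has a finite non-random set of knots, which may change with $n$. A knot $t$ gives two hinge functions, $(x_k-t)_+$ and $(t-x_k)_+$. The candidate functions are the constant, the hinges, and the products of hinges in distinct coordinates up to a chosen order. They form a vector $\bH(x)$ of length $m_H$.

MARS retains a subvector $\widetilde\bH(x)$ consisting of the constant and $\widetilde m\geq1$ other candidates. How it does so is immaterial here: any measurable selection rule is allowed. Let $\widetilde\HH$ have rows $\widetilde\bH(X_i)\T$, and let $\widetilde\bH'(x)$ be the Jacobian of $\widetilde\bH$, with one-sided derivatives at the knots. The first-stage estimates are
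\[
\widetilde G'(x)=\widetilde\bH'(x)\T\widetilde\HH^+\bY,\qquad
\widetilde\bS_G=\frac1n\sum_{i=1}^n\widetilde G'(X_i)\widetilde G'(X_i)\T .
\]
Let $\beta_j$ and $\widetilde\beta_j$ be unit eigenvectors of $\bS_G$ and $\widetilde\bS_G$ for their $j$-th largest eigenvalues, with signs matched so that $\beta_j\T\widetilde\beta_j\geq0$. The estimated directions are the orthonormal columns of $\widetilde\bB=(\widetilde\beta_1,\ldots,\widetilde\beta_d)$. The conditions of \cite{LLX23} for this stage are as follows.

\begin{assumption}\label{ass:1}
(i) The observations are i.i.d., with $\E(\varepsilon_i\mid X_i)=0$ and $\E(\varepsilon_i^2\mid X_i)=\sigma^2\in(0,\infty)$.

(ii) $X$ has compact support $\cX$, on which its density lies between two positive constants and $G$ and $G'$ are continuous.

(iii) $\bO=\E[\bH(X)\bH(X)\T]$ is positive definite, in the sense that $\lambda_{\min}(\bO)\geq c$. Also, $m_H\sqrt{\log m_H}=o(n)$.

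(iv) For a function $\widetilde\rho$ tending to zero at infinity, and conditional on $\widetilde m=m_*$,
\[
\sup_{x\in\cX}\big|G'(x)-\widetilde\bH'(x)\T\widetilde\HH^+\bG\big|=O_P(\widetilde\rho(m_*)).
\]

(v) $\bS_G$ has rank $d$, and its nonzero eigenvalues are distinct.
\end{assumption}

\begin{remark}\label{re:1}
We have made explicit two conventions of \cite{LLX23}. First, positive definiteness is uniform in $n$. The proof of their Lemma 2 uses it in this way, and their Remark 2 notes that the rates deteriorate otherwise; see also Remark \ref{re:4} below.

Second, their proofs interpret ``conditional on $\widetilde m=m_*$'' by setting $\widetilde m$ equal to a non-random positive integer. We allow $\widetilde m$ to be random, and mean that the bound holds after multiplication by the indicator of $\{\widetilde m=m_*\}$. This includes their case. It is equivalent to the bound under the conditional law whenever the probability of that event stays away from zero. Both conventions also apply in Section \ref{sec3}.
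\end{remark}

\begin{theorem}\label{th:1}
Under Assumption \ref{ass:1}(i)--(iv), and conditional on $\widetilde m=m_*$,
\[
\sup_{x\in\cX}\big|\widetilde G'(x)-G'(x)\big|+\big\|\widetilde\bS_G-\bS_G\big\|
=O_P\big(m_*^{1/2}n^{-1/2}+\widetilde\rho(m_*)\big).
\]
\end{theorem}

\begin{theorem}\label{th:2}
Under Assumption \ref{ass:1}, there is an orthogonal $d\times d$ matrix $\bQ$ such that, conditional on $\widetilde m=m_*$,
\[
\big\|\widetilde\bB-\bB\bQ\big\|=O_P\big(m_*^{1/2}n^{-1/2}+\widetilde\rho(m_*)\big).
\]
\end{theorem}

\begin{remark}\label{re:2}
The gradient bound is uniform in $x$, whereas the original is pointwise. Both theorems rest on the fact that Assumption \ref{ass:1}(iii) bounds $m_H$. For the candidate set exactly as defined, this is already visible from the identity $(x_k-t)_+-(t-x_k)_+=x_k-t$, which \cite{KFG24} use to remove redundant hinges. Two knots in one coordinate make $\bO$ singular, so $m_H\leq3^p$. Our proof does not rely on this redundancy. By Lemma \ref{le:1}, no deletion of candidates or change of basis can give an unbounded $m_H$ together with $\lambda_{\min}(\bO)\geq c$ and a Lipschitz constant of order $m_H^{1/2}$ for $\bH$.
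\end{remark}

\section{Convergence of dimension-reduced MARS}\label{sec3}

Following Remark 3 of \cite{LLX23}, we now identify $\bB$ with the matrix $\bB\bQ=(\beta_1,\ldots,\beta_d)$ of Theorem \ref{th:2}. Let $\overline\bH$ be a vector of $\overline m$ candidate functions on $\R^d$, built from non-random knots as before. A second selection, again by any rule, retains a subvector $\widehat\bH$ consisting of the constant and $\widehat m\geq1$ other candidates. Let $\widehat\HH_*$ have rows $\widehat\bH(\widetilde\bB\T X_i)\T$. For a fixed point $x$, write $x_*=\widetilde\bB\T x$. The drMARS estimate is
\[
\widehat G_0(x_*)=\widehat\bH(x_*)\T\widehat\HH_*^+\bY .
\]
The conditions of \cite{LLX23} for the second stage, and their main theorem, read as follows.

\begin{assumption}\label{ass:2}
(i) $\bB\T X$ has a density lying between two positive constants on a compact set, and $G_0$ is differentiable.

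(ii) $\overline\bO=\E[\overline\bH(\bB\T X)\overline\bH(\bB\T X)\T]$ satisfies $\lambda_{\min}(\overline\bO)\geq c$. Also, $\overline m\sqrt{\log\overline m}=o(n)$.

(iii) $\widehat m\,[\widetilde m^{1/2}n^{-1/2}+\widetilde\rho(\widetilde m)]=o_P(1)$.

(iv) For a function $\widehat\rho$ tending to zero at infinity, and conditional on $\widehat m=m_\circ$,
\[
G_0(x_*)-\widehat\bH(x_*)\T\widehat\HH_*^+\bG=O_P(\widehat\rho(m_\circ)).
\]
\end{assumption}

\begin{theorem}\label{th:3}
Under Assumptions \ref{ass:1} and \ref{ass:2}, and conditional on $\widehat m=m_\circ$,
\[
\widehat G_0(x_*)-G_0(x_*)=O_P\big(m_\circ^{1/2}n^{-1/2}+\widehat\rho(m_\circ)\big).
\]
\end{theorem}

\begin{remark}\label{re:3}
Our proof uses neither the density conditions nor the growth restrictions on $m_H$ and $\overline m$. It also shows how strong the remaining conditions are. Both model sizes are bounded, and Assumption \ref{ass:2}(iii) then forces the first-stage bias to vanish w.p.a.1. The diverging model sizes behind the rate conjectured in Remark 5 of \cite{LLX23} are therefore outside the scope of their assumptions.
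\end{remark}

\begin{remark}\label{re:4}
Theorem \ref{th:3} would be false if $\overline\bO$ were only required to be nonsingular for each $n$. Let $X$ be uniform on $[0,1]^2$, let $G(x)=x_1$, and let the errors be standard normal and independent of $X$. In each stage, stop MARS after one pair of hinges and do not prune. Use the knot $1/2$ in both coordinates for the first stage. The pair in $x_1$ is chosen w.p.a.1, and then $\widetilde\bB=\bB=(1,0)\T$. Use the single knot $t=n^{-1/2}$ for the second stage. Then $\overline\bO$ is nonsingular, and the other conditions hold with $\widetilde\rho=\widehat\rho=0$.

At $x=0$ the error equals $w\T\be$ w.p.a.1, where $w$ is the vector of least squares weights for the second-stage basis evaluated at the $X_{i1}$. These weights reproduce the hinge $(t-u)_+$ at $u=0$, that is, $t=\sum_iw_i(t-X_{i1})_+$. The Cauchy--Schwarz inequality gives $|w|^{-2}\leq\#\{i:X_{i1}\leq t\}=O_P(n^{1/2})$. Given the covariates, $w\T\be$ is normal with variance $|w|^2$, so it is not $O_P(n^{-1/2})$.
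\end{remark}

\section{Spline spaces of growing dimension}\label{sec4}

The rate in Theorem \ref{th:3} persists in growing dimension if the second-stage space is prescribed. This is how the original proof treats the selected basis. Let $m\geq1$, $L\geq1$ and $\bF:\R^d\to\R^{m+1}$ be non-random and allowed to depend on $n$. For a $p\times d$ matrix $\bA$, let $\FF_\bA$ have rows $\bF(\bA\T X_i)\T$. Let $\check\bB$ be any estimate of $\bB$, possibly computed from the same sample.

\begin{assumption}\label{ass:3}
(i) $\lambda_{\min}\big(\E[\bF(\bB\T X)\bF(\bB\T X)\T]\big)\geq c$.

(ii) Whenever $z\in\cX\cup\{x\}$ and $\bA,\bA'$ are within spectral distance $1/L$ of $\bB$,
\[
|\bF(\bA\T z)|\leq Cm^{1/2},\qquad |\bF(\bA\T z)-\bF({\bA'}\T z)|\leq L\|\bA-\bA'\|.
\]

(iii) $m^2=o(n)$ and $m^{1/2}L\|\check\bB-\bB\|=o_P(1)$.
\end{assumption}

\begin{theorem}\label{th:4}
Under Assumptions \ref{ass:1}(i) and \ref{ass:3}, the stochastic part of the least squares estimate at $\check\bB\T x$ satisfies
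\[
\bF(\check\bB\T x)\T\FF_{\check\bB}^+\be=O_P\big(m^{1/2}n^{-1/2}\big).
\]
\end{theorem}

\begin{remark}\label{re:5}
For the constant and $m$ prescribed hinge products we may take $L=Cm^{1/2}$. Assumption \ref{ass:3}(iii) then reads $m^2=o(n)$ and $m\|\check\bB-\bB\|=o_P(1)$, which is what Assumption \ref{ass:2}(iii) and Theorem \ref{th:2} provide. Moreover, Assumption \ref{ass:2}(ii) leaves only boundedly many possible selections. A union bound therefore extends Theorem \ref{th:3} to any consistent estimate of $\bB$ for which Assumption \ref{ass:2}(iv) holds, however slowly it converges.

Assumption \ref{ass:3} also permits $m\to\infty$. Suppose that $x\in\cX$ and that $\bB\T X$ has support $[0,1]^d$, with density bounded below. Take $J$ equally spaced hat functions on each axis, continued linearly outside $[0,1]$, and let $\bF$ consist of their tensor products multiplied by $J^{d/2}$. The hats are $J$-Lipschitz, at most two are nonzero at any point, and their Gram matrix has eigenvalues of order $1/J$. Hence (i) and (ii) hold with $m+1=J^d$ and $L=CJ^{1+d/2}$. For a root-$n$ consistent $\check\bB$, (iii) holds if $J^{1+d}=o(n^{1/2})$.
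\end{remark}

\section{Conclusion}\label{sec5}

The convergence theorems for drMARS follow from a count of the candidate functions and one least squares inequality. The argument is unaffected by adaptive selection and by the reuse of the sample. It also shows that the original conditions describe a problem of bounded dimension. Theorem \ref{th:4} removes that restriction for prescribed spaces. We do not obtain rates for greedy selection from a growing candidate set, which would require conditions different from Assumptions \ref{ass:1} and \ref{ass:2}.

\appendix
\section*{Appendix A: Proofs of the main theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin by counting the candidates.

\begin{lemma}\label{le:1}
Let $Z$ be a random vector in a ball $\mathcal B\subset\R^q$ of radius $r$, and let $\bF:\mathcal B\to\R^M$ satisfy
\[
|\bF(u)-\bF(v)|\leq C_0M^{1/2}|u-v|,\qquad \lambda_{\min}\big(\E[\bF(Z)\bF(Z)\T]\big)\geq c .
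\]
Then $M$ is bounded by a constant depending only on $q,r,c$ and $C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:1}]
Choose $z_1,\ldots,z_K\in\mathcal B$ so that every point of $\mathcal B$ is within $(c/2)^{1/2}/C_0$ of one of them. Let $\bP$ be the orthogonal projection onto the orthogonal complement of $\bF(z_1),\ldots,\bF(z_K)$. With $z_k$ nearest to $u$, we have $|\bP\bF(u)|^2\leq|\bF(u)-\bF(z_k)|^2\leq cM/2$. Thus
\[
c(M-K)\leq c\operatorname{rank}(\bP)\leq\E|\bP\bF(Z)|^2\leq cM/2,
\]
which gives $M\leq2K$.
\end{proof}

Choose $r$ so that the ball of radius $r$ about the origin contains $\cX$ and $x$. Multiplication by $\bB\T$ or $\widetilde\bB\T$ maps it into the corresponding ball of $\R^d$. Every knot lies in $[-r,r]$, since otherwise one of its hinges would vanish on the ball and $\bO$ or $\overline\bO$ would be singular. On these balls, each candidate is therefore a product of at most $p$ factors which are $1$-Lipschitz and bounded by $2r$. Its values, gradient and Lipschitz constant are bounded in terms of $p$ and $r$, so Lemma \ref{le:1} applies. Under Assumptions \ref{ass:1}(iii) and \ref{ass:2}(ii), respectively, we obtain on the two balls
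\begin{align}
&m_H\leq C, && |\bH|\leq C, && \|\widetilde\bH'\|\leq C,\label{eqA.1}\\
&\overline m\leq C, && |\overline\bH|\leq C, && |\overline\bH(u)-\overline\bH(v)|\leq C|u-v|.\label{eqA.2}
\end{align}

Next, let $\bF$ be any bounded non-random vector function on $\cX$, and let $\FF$ have rows $\bF(X_i)\T$. Adding variances under Assumption \ref{ass:1}(i) gives
\begin{equation}\label{eqA.3}
\E\Big\|\frac1n\FF\T\FF-\E[\bF(X)\bF(X)\T]\Big\|_F^2\leq\frac{\E|\bF(X)|^4}{n},\qquad
\E|\FF\T\be|^2=n\sigma^2\E|\bF(X)|^2 .
\end{equation}
The next lemma handles both least squares fits. We write $\bW_S$ for the submatrix of $\bW$ formed by a nonempty set $S$ of columns.

\begin{lemma}\label{le:2}
Let Assumption \ref{ass:1}(i) hold, and let $\bF$, which may depend on $n$, satisfy $|\bF|\leq C$ and $\lambda_{\min}(\E[\bF(X)\bF(X)\T])\geq c$. Let $\bW$ be a matrix depending on the data in any way, with $\|\bW-\FF\|=O_P(1)$. Then $\bW$ has full column rank w.p.a.1, and
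\[
\max_S|\bW_S^+\be|=O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:2}]
By (\ref{eqA.3}), $\E|\be|^2=n\sigma^2$ and Markov's inequality,
\begin{align*}
s(\bW)&\geq s(\FF)-\|\bW-\FF\|\geq(cn)^{1/2}/2\quad\text{w.p.a.1},\\
|\bW\T\be|&\leq|\FF\T\be|+\|\bW-\FF\|\,|\be|=O_P(n^{1/2}).
\end{align*}
For every $S$ we have $s(\bW_S)\geq s(\bW)$, and $\bW_S\T\be$ is a subvector of $\bW\T\be$. Hence, w.p.a.1,
\[
\max_S\big|(\bW_S\T\bW_S)^{-1}\bW_S\T\be\big|\leq\frac{|\bW\T\be|}{s(\bW)^2}=O_P(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Lemma \ref{le:2} with $\bF=\bH$ and $\bW=\FF$ gives $|\widetilde\HH^+\be|=O_P(n^{-1/2})$. By (\ref{eqA.1}), $\widetilde m$ ranges over a fixed finite set. So the bias in Assumption \ref{ass:1}(iv) is $O_P(\widetilde\rho(\widetilde m))$, and $\delta:=n^{-1/2}+\widetilde\rho(\widetilde m)$ is bounded. Since $\bY=\bG+\be$,
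\[
\Delta:=\sup_{\cX}|\widetilde G'-G'|\leq C|\widetilde\HH^+\be|+O_P(\widetilde\rho(\widetilde m))=O_P(\delta).
\]
As $G'$ is bounded, the first part of (\ref{eqA.3}) with $\bF=G'$ yields
\begin{equation}\label{eqA.4}
\|\widetilde\bS_G-\bS_G\|\leq\Delta\Big(\Delta+2\sup_\cX|G'|\Big)+O_P(n^{-1/2})=O_P(\delta).
\end{equation}
On $\{\widetilde m=m_*\}$ we have $\delta\leq m_*^{1/2}n^{-1/2}+\widetilde\rho(m_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
We use the usual residual bound for one eigenvector \citep[cf.][]{DK70}. Let $\lambda_j$ and $\widetilde\lambda_j$ be the decreasingly ordered eigenvalues of $\bS_G$ and $\widetilde\bS_G$. Then $g=\min_{j\leq d}(\lambda_j-\lambda_{j+1})>0$, and $|\widetilde\lambda_j-\lambda_j|\leq\|\widetilde\bS_G-\bS_G\|$ by the min--max principle. For $j\leq d$, let $\theta_j\in[0,\pi/2]$ be the angle between $\beta_j$ and $\widetilde\beta_j$. Expanding $\widetilde\beta_j$ in an eigenbasis of $\bS_G$,
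\[
g\sin\theta_j\leq|\bS_G\widetilde\beta_j-\lambda_j\widetilde\beta_j|
=|(\bS_G-\widetilde\bS_G)\widetilde\beta_j+(\widetilde\lambda_j-\lambda_j)\widetilde\beta_j|
\leq2\|\widetilde\bS_G-\bS_G\|.
\]
Since $\bS_G$ has rank $d$, its range is that of $\bB$, so $(\beta_1,\ldots,\beta_d)=\bB\bQ$ with $\bQ$ orthogonal. Now $|\widetilde\beta_j-\beta_j|\leq\sqrt2\sin\theta_j$ and (\ref{eqA.4}) give $\|\widetilde\bB-\bB\bQ\|=O_P(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
The variable $\widetilde\rho(\widetilde m)$ takes values in a fixed finite set and is $o_P(1)$ by Assumption \ref{ass:2}(iii). It is therefore zero w.p.a.1, and the preceding proof gives $\|\widetilde\bB-\bB\|=O_P(n^{-1/2})$.

Put $\bF(z)=\overline\bH(\bB\T z)$, and let $\bW$ have rows $\overline\bH(\widetilde\bB\T X_i)\T$. By (\ref{eqA.2}),
\[
\|\bW-\FF\|\leq Cn^{1/2}\|\widetilde\bB-\bB\|=O_P(1).
\]
The matrix $\widehat\HH_*$ is one of the $\bW_S$, so Lemma \ref{le:2} gives $|\widehat\HH_*^+\be|=O_P(n^{-1/2})$. Finally,
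\[
\widehat G_0(x_*)-G_0(x_*)=\widehat\bH(x_*)\T\widehat\HH_*^+\be
+\big[\widehat\bH(x_*)\T\widehat\HH_*^+\bG-G_0(x_*)\big].
\]
The first term is $O_P(n^{-1/2})$ because $|\widehat\bH(x_*)|\leq C$. On $\{\widehat m=m_\circ\}$ the second is $O_P(\widehat\rho(m_\circ))$ by Assumption \ref{ass:2}(iv). As $m_\circ\geq1$, the theorem follows.
\end{proof}

\section*{Appendix B: Proof for growing spline spaces}

We need a standard chaining bound \citep[see, e.g.,][Chapters 2.2 and 2.3]{VW96}, whose proof we include.

\begin{lemma}\label{le:3}
Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent, with mean zero and variance $\sigma^2$. Let $f_1,\ldots,f_n$ be non-random functions on $(-1,1)^D$ which vanish at the origin and are $\ell$-Lipschitz for the maximum norm. Then, for an absolute constant $C$,
\[
\E\sup_t\Big|\sum_{i=1}^n\varepsilon_if_i(t)\Big|\leq C\sigma\ell(nD)^{1/2}.
\]
\end{lemma}

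\begin{proof}[Proof of Lemma \ref{le:3}]
Let $\zeta=(\zeta_1,\ldots,\zeta_n)\T$ be independent random signs, independent of $\be$. Subtracting an independent copy of $\be$ and using Jensen's inequality bounds the left side by $2\E\sup_t|\sum_i\zeta_i\varepsilon_if_i(t)|$.

Let $t_k$ be $t$ with each coordinate truncated towards zero to $k$ binary digits, so that $t_0=0$ and $f_i(t)=\sum_{k\geq1}[f_i(t_k)-f_i(t_{k-1})]$. The pair $(t_k,t_{k-1})$ takes at most $2^{(k+1)D}$ values, and the $k$-th increment is at most $\ell2^{-k}$ in absolute value. For fixed $a_1,\ldots,a_N\in\R^n$,
\[
\E\max_{j\leq N}|\zeta\T a_j|\leq\{2\log(2N)\}^{1/2}\max_{j\leq N}|a_j|
\]
\citep[Section 2.5]{BLM13}. Applying this at each level, given $\be$, we obtain the bound
\[
C\ell\,\E|\be|\sum_{k\geq1}2^{-k}\{(k+1)D\}^{1/2}\leq C\sigma\ell(nD)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:4}]
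Put $\bU_\bA=n^{-1/2}\FF_\bA$ and $a=\min(1,c^{1/2}/4)$. By (\ref{eqA.3}) and $m^2=o(n)$, we have $s(\bU_\bB)\geq2a$ w.p.a.1. Condition on covariates for which this holds.

For $\bA,\bA'$ within distance $a/L$ of $\bB$, Assumption \ref{ass:3}(ii) gives $\|\bU_\bA-\bU_{\bA'}\|\leq L\|\bA-\bA'\|$, and hence $s(\bU_\bA)\geq a$. Thus $\bV_\bA=(\bU_\bA\T\bU_\bA)^{-1}$ satisfies $\|\bV_\bA\|\leq a^{-2}$ and $\|\bU_\bA\bV_\bA\|\leq a^{-1}$. The identity
\[
\bV_\bA-\bV_{\bA'}=\bV_\bA\big[\bU_\bA\T(\bU_{\bA'}-\bU_\bA)+(\bU_{\bA'}-\bU_\bA)\T\bU_{\bA'}\big]\bV_{\bA'}
\]
shows that $\bV_\bA$ is $2a^{-3}L$-Lipschitz in $\bA$. Consequently
\[
k_i(\bA):=\bF(\bA\T x)\T\bV_\bA\bF(\bA\T X_i)
\]
is $CmL$-Lipschitz on this neighbourhood of $\bB$, and
\[
Z(\bA):=\bF(\bA\T x)\T\FF_\bA^+\be=\frac1n\sum_{i=1}^n\varepsilon_ik_i(\bA).
\]

Given the covariates, $Z(\bB)$ has mean zero and variance
\[
\sigma^2n^{-1}\bF(\bB\T x)\T\bV_\bB\bF(\bB\T x)\leq Cm/n.
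\]
Let $\tau=a/\{L(mpd)^{1/2}\}$. For $t\in(-1,1)^{p\times d}$ we have $\|\tau t\|\leq a/L$, and the functions $f_i(t)=k_i(\bB+\tau t)-k_i(\bB)$ meet the conditions of Lemma \ref{le:3} with $D=pd$ and $\ell=Cm^{1/2}$. Therefore
\[
\E\Big[\sup_t|Z(\bB+\tau t)|\ \Big|\ X_1,\ldots,X_n\Big]\leq Cm^{1/2}n^{-1/2}.
\]
By Markov's inequality, this supremum is $O_P(m^{1/2}n^{-1/2})$ unconditionally. Assumption \ref{ass:3}(iii) places $\check\bB$ in $\bB+\tau(-1,1)^{p\times d}$ w.p.a.1, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berk et~al.(2013)]{BBBZZ13}
R.~Berk, L.~Brown, A.~Buja, K.~Zhang, and L.~Zhao.
Valid post-selection inference.
\emph{The Annals of Statistics}, 41(2):802--837, 2013.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

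\bibitem[Davis and Kahan(1970)]{DK70}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis}, 7(1):1--46, 1970.

\bibitem[de~Boor(1978)]{dB78}
C.~de~Boor.
\emph{A Practical Guide to Splines}.
Springer, 1978.

\bibitem[Forzani et~al.(2023)]{FRS23}
L.~Forzani, D.~Rodriguez, and M.~Sued.
Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation.
arXiv:2306.10537, 2023.

\bibitem[Friedman(1991)]{F91}
J.~H. Friedman.
Multivariate adaptive regression splines.
\emph{The Annals of Statistics}, 19(1):1--67, 1991.

\bibitem[Ki et~al.(2024)]{KFG24}
D.~Ki, B.~Fang, and A.~Guntuboyina.
MARS via LASSO.
\emph{The Annals of Statistics}, 52(3), 2024. arXiv:2111.11694.

\bibitem[Kuchibhotla et~al.(2018)]{KBBGZ18}
A.~K. Kuchibhotla, L.~D. Brown, A.~Buja, E.~I. George, and L.~Zhao.
Uniform-in-submodel bounds for linear regression in a model free framework.
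arXiv:1802.05801, 2018.

\bibitem[Li(1991)]{L91}
K.-C. Li.
Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association}, 86(414):316--327, 1991.

\bibitem[Liu et~al.(2023)]{LLX23}
Y.~Liu, D.~Li, and Y.~Xia.
Dimension reduction and MARS.
\emph{Journal of Machine Learning Research}, 24(309):1--30, 2023.
Numbering refers to arXiv:2302.05790.

\bibitem[Mammen et~al.(2012)]{MRS12}
E.~Mammen, C.~Rothe, and M.~Schienle.
Nonparametric regression with nonparametrically generated covariates.
\emph{The Annals of Statistics}, 40(2):1132--1170, 2012.

\bibitem[Newey(1997)]{N97}
W.~K. Newey.
Convergence rates and asymptotic normality for series estimators.
\emph{Journal of Econometrics}, 79(1):147--168, 1997.

\bibitem[Reade(1983)]{R83}
J.~B. Reade.
Eigenvalues of positive definite kernels.
\emph{SIAM Journal on Mathematical Analysis}, 14(1):152--157, 1983.

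\bibitem[Tropp(2012)]{T12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[van~der Vaart and Wellner(1996)]{VW96}
A.~W. van~der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\bibitem[Xia et~al.(2002)]{XTLZ02}
Y.~Xia, H.~Tong, W.~K. Li, and L.-X. Zhu.
An adaptive estimation of dimension reduction space.
\emph{Journal of the Royal Statistical Society: Series B}, 64(3):363--410, 2002.

\bibitem[Zhang et~al.(2023)]{ZZZZ23}
S.~Zhang, H.~Zhao, Y.~Zhong, and H.~Zhou.
Why shallow networks struggle to approximate and learn high frequencies.
arXiv:2306.17301, 2023.

\end{thebibliography}

\end{document}
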